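# Compound TCP with Random Early Detection (RED): exact local stability conditions and the type of the Hopf bifurcation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-delayed fluid model of Manjunath and Raina for Compound TCP with RED, for window exponents $0\le k<1$. We assume an equilibrium drop probability of at most $1/4$, an equilibrium window of at least $2/\beta$ and a RED slope of at most $\beta/4$, where $\beta$ is the window decrease factor.

For flows with a common round-trip time (RTT), we give an explicit necessary and sufficient condition for local exponential stability. We prove that queue averaging strictly lowers the critical loop gain. The RTT, the capacity, the slope and the averaging weight each have at most one critical value, at which a Hopf bifurcation occurs. This bifurcation is sub-critical when the averaging weight is small enough, so local stability does not imply global stability. For sufficiently large bandwidth-delay products we determine the type along the entire stability boundary. As the averaging weight varies, the type changes exactly three times if $0<k<1$, and exactly once if $k=0$ (TCP Reno).

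For heterogeneous RTTs at one link, we characterise the slopes that are stable for every averaging weight. We also show that, with two distinct RTTs, averaging can stabilise an unstable system.

## I. Introduction

A router that discards packets only when its buffer overflows allows TCP senders to build long standing queues. Random Early Detection [1] signals congestion sooner, by dropping packets with a probability that grows with a moving average of the queue size. Senders learn of a drop one RTT later, so TCP and RED form a non-linear feedback loop with delay. A designer needs to know when this loop starts to oscillate, and whether the oscillations set in gradually.

For TCP Reno, Hollot, Misra, Towsley and Gong gave sufficient conditions for local stability [3], and concluded on design grounds that averaging is not beneficial [4]. Low, Paganini, Wang and Doyle gave a sufficient condition for heterogeneous sources at one link [5]. Networks are treated in [6]. Exact conditions have been derived for several models without an averaging filter [7]–[9]. Sub-critical Hopf bifurcations are known for the Rate Control Protocol and for dual algorithms [10], [11].

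The closest work is that of Manjunath and Raina [12], who analysed Compound TCP [2] with RED. For the model with averaging, they derive a sufficient condition from the Nyquist criterion. They also establish a Hopf bifurcation with respect to an exogenous parameter, using the inequality $(2-k)^2\beta^2(p^*)^2>2\gamma\rho$ (the notation is defined in Section II). Their stability boundary with averaging, and its comparison with the boundary without averaging, are numerical. They determine the type of the bifurcation in one numerical example without averaging, where it is super-critical, and leave heterogeneous RTTs for future work.

We address three questions about their model:

1. What is the exact stable region, and how does it depend on the physical parameters?
2. When is the Hopf bifurcation super-critical?
3. Which conclusions about averaging survive when the RTTs differ?

Section II describes the model and the standing assumption (A). Under (A), Section III answers the first question for every averaging weight. Section IV answers the second for small averaging weights, and for all weights when the bandwidth-delay product is large. The proofs for that section are in the Appendix, and rest on a closed form for the type that is valid throughout (A). Section V treats heterogeneous RTTs, and Section VI concludes. The general tools, root crossing [13] and the Poincaré–Lindstedt expansion of a Hopf branch [14], [15], are classical.

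## II. Models

Let $w$ be the average window, $q$ the scaled queue size, $p$ the drop probability, $C$ the per-flow capacity and $\tau$ the RTT. In the linear part of the RED profile, the model of [12] is

$$
\begin{aligned}
\dot w(t)&=\Big(\alpha w(t)^{k-1}\big(1-p(t-\tau)\big)-\beta w(t)p(t-\tau)\Big)\frac{w(t-\tau)}{\tau},\\
\dot q(t)&=\big(1-p(t)\big)\frac{w(t)}{\tau}-C,\\
\dot p(t)&=\gamma C\Big(\rho\big(q(t)-q_{\min}\big)-p(t)\Big).
\end{aligned}\tag{1}
$$

Here $\rho>0$ is the RED slope and $\gamma>0$ is the averaging weight. We write $\gamma=\infty$ for the model without averaging, in which $p=\rho(q-q_{\min})$. Throughout, $\alpha,\beta>0$, $0\le k<1$ and $m=2-k$. Compound TCP has $(\alpha,\beta,k)=(1/8,1/2,3/4)$ by default, and Reno has $(1,1/2,0)$.

The equilibrium satisfies

$$
\frac{p^*}{1-p^*}=\frac{\alpha}{\beta}(w^*)^{-m},\qquad (1-p^*)w^*=C\tau .\tag{2}
$$

The pair $(w^*,p^*)$ is unique and does not depend on $\rho$ or $\gamma$. As $C\tau$ increases, $w^*$ increases and $p^*$ decreases. Put

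$$
a=m\beta p^*w^*,\qquad b=\rho w^*,\qquad c=\beta w^*,\qquad K=bc,\qquad T=\frac1{\gamma C\tau}.
$$

Measuring time in RTTs and eliminating $q$ gives

$$
T\ddot p+\dot p=\rho\big((1-p)w-C\tau\big).\tag{3}
$$

With $u_1=w-w^*$ and $u_2=p-p^*$, the linearised system is

$$
\dot u_1=-au_1-\frac{cw^*}{1-p^*}u_2(t-1),\qquad T\ddot u_2+\dot u_2+bu_2=\rho(1-p^*)u_1 .
$$

Its characteristic equation is

$$
\Delta(\lambda):=(\lambda+a)Q(\lambda)+Ke^{-\lambda}=0,\qquad Q(\lambda)=T\lambda^2+\lambda+b.\tag{4}
$$

We call the equilibrium *stable* if all roots have negative real part, which is local exponential stability. We call it *unstable* if some root has positive real part.

Our standing assumption is

$$
p^*\le \tfrac14,\qquad \beta w^*\ge2,\qquad \rho\le\beta/4.\tag{A}
$$

For default Compound TCP and for Reno, (A) holds whenever $C\tau\ge4$ packets and $\rho\le1/8$. The default slope in [12] is $2\times10^{-4}$. Under (A),

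$$
a^2+K=c^2\big((mp^*)^2+\rho/\beta\big)\le c^2/2.\tag{5}
$$

## III. Compound TCP with RED policy: local stability

For $\omega>0$, define

$$
R=\sqrt{a^2+\omega^2},\qquad \psi=\arctan(\omega/a),\qquad \theta=\omega+\psi .
$$

On the interval where $\theta<\pi$, let

$$
F(\omega)=\frac{\omega R}{\sin\theta}=\frac{a^2+\omega^2}{a\,\frac{\sin\omega}{\omega}+\cos\omega}.\tag{6}
$$

The last denominator is positive and decreasing there. Hence $F'>0$, and $F(0+)=a^2/(1+a)$. Observe that $F$ involves neither RED parameter.

**Theorem 1.** *Assume (A), and let $0<\gamma\le\infty$. The equation*

$$
T\omega^2=b+\omega\cot\theta(\omega),\qquad 0<\theta(\omega)<\pi,\tag{7}
$$

*has a unique solution $\omega_1$. Put $K_c=F(\omega_1)$.*

*(i) The equilibrium is stable if and only if $K<K_c$, and it is unstable if $K>K_c$. If $K=K_c$, the only roots in the closed right half-plane are the simple roots $\pm i\omega_1$.*

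*(ii) $K_c$ is strictly increasing in $\gamma\in(0,\infty]$, and tends to $a^2/(1+a)$ as $\gamma\to0$.*

*(iii) At $K=K_c$, the roots $\pm i\omega_1$ cross to the right with non-zero speed when any one of $\rho$, $\tau$, $C$, $1/\gamma$ increases. Thus, within (A), each of these parameters has at most one positive critical value, and a Hopf bifurcation occurs there.*

### A. The stable region: proof of (i) and (ii)

For $\omega>0$, the argument of $Q(i\omega)$ lies in $(0,\pi)$ and has cotangent $b/\omega-T\omega$. Hence

$$
\phi(\omega)=\theta(\omega)+\arg Q(i\omega)
$$

increases from $0$ to $\infty$, with $\phi'>0$. For $l\ge1$, define $\omega_l$ by $\phi(\omega_l)=(2l-1)\pi$, and put $K_l=R(\omega_l)|Q(i\omega_l)|$. The equation $\phi=\pi$ is equivalent to (7), and $K_1=F(\omega_1)=K_c$.

As $T$ increases to infinity, $\arg Q(i\omega)$ increases strictly to $\pi$ for each $\omega$. So $\omega_1$ decreases strictly to $0$. Since $F$ is increasing, this proves (ii).

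Now fix $a,b,T$ and treat $K\ge0$ in (4) as a free parameter. At $K=0$ all roots lie in the open left half-plane. Zero is never a root, and roots in the right half-plane stay bounded for bounded $K$. Imaginary roots occur exactly at $K=K_l$, $\lambda=\pm i\omega_l$. There, $K=-(\lambda+a)Q(\lambda)e^\lambda$ gives

$$
\operatorname{Re}\frac{d\ln K}{d\lambda}=\phi'(\omega_l)>0.
$$

Each such root is therefore simple and crosses to the right. To prove (i), it remains to show that the actual gain $K=bc$ cannot satisfy both $K\le K_1$ and $K\ge K_l$ with $l\ge2$.

Suppose that $K\ge K_l$ with $l\ge2$, and write $R_l=R(\omega_l)$. Then $K\ge\omega_lR_l\ge\omega_l^2$, so $R_l^2\le c^2/2$ by (5). Let $\omega_0$ be the value of $\omega_1$ at $T=0$. By concavity of $\theta$,

$$
\theta(2\omega_0)\le2\theta(\omega_0)<2\pi<\theta(\omega_l),
$$

so $\omega_0<\omega_l/2$. Using (ii),

$$
K_1^2\le R(\omega_0)^2(b^2+\omega_0^2)\le R_l^2b^2+\tfrac14R_l^2\omega_l^2\le\tfrac34K^2.
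$$

Thus $K>K_1$, as required. ∎

### B. Transversality: proof of (iii)

Let $K=K_c$. Write $\omega=\omega_1$, $s=i\omega$, $n=\cot\theta$, $\sigma=\omega^2/R^2$ and $Q=Q(s)$. Then

$$
Q=\omega(i-n),\qquad T\omega^2=b+\omega n,\qquad b=\frac{\omega R}{c\sin\theta},\qquad \theta'=1+\frac a{R^2}.\tag{8}
$$

We first show that

$$
\theta\le\frac{3\pi}4,\qquad T\omega n\ge-\frac14,\qquad \frac{\omega n}{R^2}\ge-\frac1{\sqrt2}.\tag{9}
$$

This is clear if $n\ge0$, so let $n<0$. Since $K\ge\omega^2$, inequality (5) gives $R/c\le1/\sqrt2$. Also $T\omega\sin\theta=R/c+\cos\theta\ge0$. Hence $\theta\le3\pi/4$ and $\sin\theta\ge1/\sqrt2$. The other two bounds follow:

$$
-T\omega n=\frac{(R/c+\cos\theta)(-\cos\theta)}{\sin^2\theta}\le\frac{(R/c)^2}{4\sin^2\theta}\le\frac14,
\qquad
-\frac{\omega n}{R^2}\le\frac b{R^2}\le\frac1{c\sin\theta}\le\frac1{\sqrt2}.
$$

Let $f(\lambda)=\Delta(\lambda)/(\lambda+a)$. Then $f'(s)=1+2Ts+Q\big(1+\frac1{s+a}\big)=X+iY$, where

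$$
X=1+\sigma-\omega n\theta'=\frac{\omega F'}{F}>0,\qquad Y=\omega\Big(2T+\theta'+\frac{\omega n}{R^2}\Big).
$$

Put $\langle u\rangle=\operatorname{Re}\big(u\,\overline{f'(s)}\big)$. If the derivative of $f(s)$ with respect to a parameter is $-u$, the real part of the root moves at speed $\langle u\rangle/|f'(s)|^2$. We check that $\langle u\rangle>0$ in each case.

*Averaging weight.* For the parameter $T$ we have $u=\omega^2$, and $\langle u\rangle=\omega^2X>0$.

*Slope.* For the parameter $\ln\rho$ we have $u=Q-b=i\omega-T\omega^2$. By (9),

$$
\frac{\langle u\rangle}{\omega^2}=T(1-\sigma)+\theta'(1+T\omega n)+\frac{\omega n}{R^2}\ge\frac34-\frac1{\sqrt2}>0.
$$

*RTT and capacity.* These enter only through $C\tau$, so we may use $\ln w^*$ as the parameter. By (2), the logarithmic derivatives of $a,b,K,T$ are $1-m(1-p^*)$, $1$, $2$ and $-1-mp^*$, respectively. We also have the identity

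$$
sf'(s)=2Q-b-T\omega^2+sQ-\frac{aQ}{s+a}.
$$

Together these give

$$
u=sf'(s)-sQ+m(1-p^*)\Big((1-\sigma)Q-\frac{a}{R^2}sQ\Big)-mp^*T\omega^2 .
$$

Clearly $\langle sf'(s)\rangle=0$. For the other terms,

$$
\begin{aligned}
\langle Q\rangle&=2T\omega^2+\frac{\omega(\omega\theta'-\sin\theta\cos\theta)}{\sin^2\theta}\ge2T\omega^2,\\
\langle-sQ\rangle&=\omega^2(1+\sigma+\sigma n^2+2T\omega n)\ge\omega^2(\tfrac12+\sigma),\\
\langle T\omega^2\rangle&=T\omega^2X\le(1+\sigma)T\omega^2+\tfrac14(\omega^2+a\sigma).
\end{aligned}
$$

The first line uses $\omega\theta'=\omega+\frac12\sin2\psi\ge\frac12\sin2\theta$, and the others use (9). Since $m\le2$ and $p^*\le1/4$, we obtain

$$
\frac4m\langle u\rangle\ge(5-7\sigma)T\omega^2+\big(\tfrac34+2\sigma\big)\omega^2+\sigma\big(\tfrac54+3\sigma\big)a.\tag{10}
$$

This is positive if $\sigma\le5/7$.

If $\sigma>5/7$, then $\pi/4<\psi<\theta\le3\pi/4$. Hence $b\le\omega R/\sqrt2\le\omega^2$ and $\omega n\le\omega\cot\psi=a$, so $T\omega^2\le\omega^2+a$. The first term in (10) is then at least $-2(\omega^2+a)$. The remaining coefficients of $\omega^2$ and $a$ both exceed $2$, so again $\langle u\rangle>0$.

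For each parameter, (A) defines an interval, on which all crossings have the same direction. There is therefore at most one crossing. The Hopf theorem recalled in the Appendix applies at it. ∎

### C. Discussions

Theorem 1 has the following consequences under (A).

1. The equilibrium is stable for every averaging weight if and only if
$$
\rho\le\rho_0:=\frac{(2-k)^2\beta\,(p^*)^2}{1+(2-k)\beta p^*w^*}.\tag{11}
$$
2. Suppose that $\rho>\rho_0$ and the system without averaging is stable. Let $\omega$ solve $F(\omega)=K$. Then the stable weights are exactly
$$
\gamma>\frac{\omega^2}{C\tau\,\big(b+\omega\cot\theta(\omega)\big)}.
$$
3. If the system without averaging is not stable, no averaging weight stabilises it.
4. A stable system loses stability at exactly one larger RTT, and this RTT is strictly increasing in $\gamma$. Indeed, (A) persists as $\tau$ grows, and $K=\rho\beta(w^*)^2$ eventually exceeds the bound
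$$
K_c\le\sqrt{(a^2+\pi^2)(b^2+\pi^2)}=O(w^*).\tag{12}
$$

The inequality $K<K_c$ is the Nyquist gain condition of [12], taken at the first cross-over frequency. Theorem 1 shows that it is exact under (A), and determines its dependence on the parameters, including the movement of the equilibrium with $C\tau$.

## IV. Compound TCP with RED policy: type of the bifurcation

Fix $\alpha,\beta,k$ and $C\tau$. Let $\rho_c(\gamma)$ denote the critical slope, when it exists within (A). In (16) we give a closed form for a number $\ell(\gamma)$ that decides the type of the bifurcation at $\rho_c(\gamma)$.

- If $\ell>0$, it is *super-critical*: small, orbitally asymptotically stable cycles exist on the unstable side.
- If $\ell<0$, it is *sub-critical*: small unstable cycles coexist with the stable equilibrium.

**Theorem 2.** *Suppose that $p^*\le1/4$ and $\beta w^*\ge2$. For all sufficiently small $\gamma>0$, the critical slope $\rho_c(\gamma)<\beta/4$ exists and the bifurcation is sub-critical. In particular, for slopes slightly below $\rho_c(\gamma)$, the equilibrium is locally but not globally asymptotically stable.*

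To describe the whole boundary, put $\kappa=k(3-k)/2$ and

$$
\begin{aligned}
\Pi(\xi)&=\kappa\xi^3-(11-14k+4k^2)\xi^2-\tfrac12(30-39k+11k^2)\xi+(2-k)(3-2k),\\
\Phi(\xi)&=\frac{(1+\xi)\,\Pi(\xi)}{(\xi^2+6\xi+1)(\xi^2+3\xi+1)}.
\end{aligned}
$$

We have $\Pi(0)>0$ and $\Pi(1)=-4(1-k)(5-2k)<0$. If $0<k<1$, Descartes' rule shows that $\Pi$ has exactly two positive roots $\xi_1<1<\xi_2$, both simple. If $k=0$, its only positive root is $\xi_1=(\sqrt{489}-15)/22$.

**Theorem 3.** *Fix $\alpha,\beta>0$ and $0\le k<1$, and let $C\tau$ be sufficiently large, so that $a\asymp(C\tau)^{k-1}$ is small. Then $\rho_c(\gamma)$ exists for every $\gamma\in(0,\infty]$. With $y=1/(1+T)$, and uniformly in $\gamma$,*

$$
\rho_c=\frac{a(a+y)}{\beta(w^*)^2}\big(1+O(a)\big),\qquad \ell=y-\Phi(y/a)+O(a).\tag{13}
$$

*(i) If $0<k<1$, then $\ell$ has exactly three zeros $\gamma_1<\gamma_2<\gamma_3$. They satisfy*

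$$
\gamma_j=\xi_j(2-k)\beta p^*\big(1+O(a)\big)\quad(j=1,2),\qquad \gamma_3C\tau=\frac{k(3-k)}{(1-k)(2-k)}+O(a).
$$

*The bifurcation is sub-critical on $(0,\gamma_1)\cup(\gamma_2,\gamma_3)$, and super-critical on $(\gamma_1,\gamma_2)\cup(\gamma_3,\infty]$.*

*(ii) If $k=0$, then $\ell$ has exactly one zero $\gamma_1$, given by the same formula. The bifurcation is sub-critical on $(0,\gamma_1)$ and super-critical on $(\gamma_1,\infty]$.*

For default Compound TCP, $32\Pi=27\xi^3-88\xi^2-111\xi+60$. The three changes of type occur asymptotically at

$$
\gamma\approx0.262\,p^*,\qquad \gamma\approx2.58\,p^*,\qquad \gamma C\tau=27/5 .
$$

For Reno, the single change occurs asymptotically at $\gamma\approx0.323\,p^*$.

### A. Computations

For default Compound TCP, the error bound in (13) decays only like $(C\tau)^{-1/4}$. At moderate windows one should therefore use the exact formula (16). Table I evaluates it along the Hopf curve for the default protocol parameters and $\rho=2\times10^{-4}$. The entries are rounded evaluations without certified error bounds, and no proof depends on them.

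**Table I.** Type of the bifurcation at the default slope.

| $\gamma$ | $C\tau$ | $\omega_1$ | $\ell$ | Type |
|---|---|---|---|---|
| $10^{-4}$ | 8.48 | 0.0084 | $-1.75$ | sub-critical |
| 0.0102 | 11.9 | 0.093 | $0.22$ | super-critical |
| 0.030 | 17.1 | 0.160 | $0.03$ | super-critical |
| 0.074 | 21.9 | 0.214 | $-0.09$ | sub-critical |
| $\infty$ | 27.2 | 0.269 | $0.03$ | super-critical |

The four ranges of Theorem 3 already appear at these windows. The first and third rows agree with the Hopf points $\tau=84.8$ ms and $\tau=171$ ms reported in [12] for $C=100$ packets per second. The first row has the default averaging weight, and is sub-critical. At the fourth row, the inequality used for transversality in [12] fails, while Theorem 1 applies.

## V. Heterogeneous round-trip times

Suppose that a fraction $\eta_j>0$ of the flows has RTT $\tau_j$, for $j=1,\dots,J$, with $\sum_j\eta_j=1$. Each window $w_j$ obeys the first equation of (1) with delay $\tau_j$. The queue obeys

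$$
\dot q=(1-p)\sum_j\eta_j\frac{w_j}{\tau_j}-C,
$$

and the RED equation is unchanged. All classes have the same equilibrium window. It is given by (2), with $\tau$ replaced by the harmonic mean $(\sum_j\eta_j/\tau_j)^{-1}$. Define $a,b,K,\rho_0$ as before. In the original time unit, the characteristic roots in the closed right half-plane are the zeros there of

$$
f(\lambda)=\frac{\lambda^2}{\gamma C}+f_0(\lambda),\qquad
f_0(\lambda)=\lambda+\sum_j\frac{\eta_j}{\tau_j}\Big(b+\frac{Ke^{-\lambda\tau_j}}{\lambda\tau_j+a}\Big).
$$

**Theorem 4.** *(i) For any RTTs and fractions, the equilibrium is stable for every $\gamma\in(0,\infty]$ if and only if $\rho\le\rho_0$. If $\rho>\rho_0$, it is unstable for all sufficiently small $\gamma$. Assumption (A) is not needed here.*

*(ii) For any $\alpha,\beta>0$ and $0\le k<1$, there is a system with two classes, satisfying (A), that is unstable without averaging and stable for some $\gamma\in(0,1)$.*

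*Proof.* (i) The condition $\rho\le\rho_0$ means $K(1+a)/a^2\le1$. For $\operatorname{Re}z\ge0$ and $\operatorname{Im}z>0$,

$$
\Big|\operatorname{Im}\frac{e^{-z}}{z+a}\Big|
=\Big|\operatorname{Im}\int_1^\infty e^{-a(t-1)}e^{-zt}\,dt\Big|
<\operatorname{Im}z\int_1^\infty te^{-a(t-1)}dt=\frac{1+a}{a^2}\operatorname{Im}z .
$$

So if $\rho\le\rho_0$, then $\operatorname{Im}f(\lambda)>0$ whenever $\operatorname{Re}\lambda\ge0$ and $\operatorname{Im}\lambda>0$. Also $f>0$ on $[0,\infty)$. By conjugate symmetry, the equilibrium is stable.

If $\rho>\rho_0$, then $f_0'(0)=1-K(1+a)/a^2<0$. Put $r=\sqrt{\gamma C}$ and $\lambda=rz$, so that $f=z^2+f_0(rz)$. By the implicit function theorem, this has a zero

$$
z=i\sqrt{f_0(0)}-\tfrac12rf_0'(0)+O(r^2),
$$

whose real part is positive for small $r$.

(ii) Fix a large $w^*$, and let $\rho_\infty=\rho_c(\infty)$ be the critical slope for a single class with this window. Choose the fractions and the slope so that

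$$
\eta_1\frac{1+a}{a^2}=\frac{\eta_2}{a^2+\pi^2},\qquad \rho=\frac{2\rho_\infty}{\eta_1}.
$$

By (13), $\rho=O((w^*)^{-1-k})$, so (A) holds. Take $\tau_1=1$ and $\tau_2=L$, and choose $C$ to give the equilibrium window $w^*$.

As $L\to\infty$, the function $f_0$ converges locally uniformly in the right half-plane to the single-class function with slope $2\rho_\infty$. That function has a zero in the open right half-plane, by Theorem 1. Hurwitz's theorem shows that the system without averaging is unstable for large $L$.

Now put $\Lambda=\eta_1(b+K/a)$, and choose $\gamma$ so that $1/(\gamma C)=\Lambda L^2/\pi^2$. Then $\gamma<1$ for large $L$. On compact sets avoiding $-a$,

$$
f(z/L)=\Lambda\Big(1+\frac{z^2}{\pi^2}\Big)+\frac{B(z)}L+O(L^{-2}),
$$

where

$$
B(z)=z\Big(1-\eta_1K\frac{1+a}{a^2}\Big)+\eta_2\Big(b+\frac{Ke^{-z}}{z+a}\Big).
$$

For $L\ge1$, every zero with $\operatorname{Re}z\ge0$ satisfies

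$$
\Lambda|z|^2/\pi^2\le|\Lambda z^2/\pi^2+z/L|\le b+K/a.
$$

Such zeros can therefore accumulate only at $\pm i\pi$. For large $L$ there is exactly one zero near each of these points, with real part

$$
-\frac{\pi\operatorname{Im}B(i\pi)}{2\Lambda L}+O(L^{-2}).
$$

Our choice of fractions gives $\operatorname{Im}B(i\pi)=\pi$, so this real part is negative. The system with averaging is stable for large $L$. ∎

## VI. Conclusions

Under (A), and with a common RTT, the Compound TCP-RED model has an explicit stability threshold, and averaging always lowers it. Averaging also changes how stability is lost. Sufficiently small weights give a sub-critical bifurcation, and for large bandwidth-delay products and $0<k<1$ the type changes exactly three times. With heterogeneous RTTs, (11) remains the exact condition for stability at all weights, although a particular weight can be stabilising.

### A. Avenues for future work

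The results are local, and concern a fluid model with constant RTTs. We have not determined the region of global stability, or the second Lyapunov coefficient at the zeros of $\ell$. It would also be useful to follow the sub-critical cycles until the queue empties.

## Appendix: Hopf bifurcation

We use the Hopf theorem for smooth retarded equations in the following form [14], [15, Ch. X]. Suppose that at $\rho=\rho_c$ the roots $\pm i\omega$ are simple, all other roots have negative real part, and $\operatorname{Re}\lambda'(\rho_c)>0$. Then a smooth family of periodic solutions of small amplitude $r$ bifurcates, with

$$
\rho=\rho_c+\rho_2r^2+o(r^2)
$$

and frequency $\Omega=\omega+O(r^2)$. These solutions are orbitally asymptotically stable if $\rho_2>0$, and unstable if $\rho_2<0$. The sign of $\rho_2$ is opposite to that of the first Lyapunov coefficient, so the type is the same for every transversal parameter.

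### A. Local bifurcation analysis

We first reduce (1) to one scalar equation. With time in RTTs, put

$$
x=\frac w{w^*}-1,\qquad x_1=x(t-1),\qquad V=c\Big(\frac{1-p(t-1)}{1-p^*}-1\Big).
$$

Solving the window equation for $V$ gives the exact relation

$$
V=\frac{\dfrac{\dot x}{(1+x)(1+x_1)}+cp^*\big(1-(1+x)^{-m}\big)}{1-p^*\big(1-(1+x)^{-m}\big)} .
$$

Equation (3) at time $t-1$ becomes

$$
T\ddot V+\dot V+bV+Kx_1+bVx_1=0.\tag{14}
$$

Let $\epsilon=mp^*=a/c$ and $\mu=3-k$. Up to terms of order four,

$$
V=\dot x+ax-\dot x(e_1x+x_1)-av_2x^2+\dot x(e_2x^2+e_1xx_1+x_1^2)+av_3x^3,
$$

where

$$
e_1=1-\epsilon,\quad e_2=1-\epsilon+\epsilon^2-\frac{\mu\epsilon}2,\quad v_2=\frac\mu2-\epsilon,\quad v_3=\frac{\mu(\mu+1)}6-\mu\epsilon+\epsilon^2 .
$$

At a Hopf point satisfying (A), set

$$
s=i\omega,\qquad E=e^{-s},\qquad \zeta=\frac s{s+a}=\sigma+i\delta,\qquad \delta=\frac{a\omega}{R^2},\qquad G=\frac{s+a}{KE}=-\frac1{Q(s)},
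$$

$$
P=\frac{Q(2s)}{Q(s)}=4+(2s+3b)G,\qquad D=\frac{s\Delta'(s)}{(s+a)Q(s)}=2+s+\zeta+(s+2b)G .
$$

The critical eigenvector has a non-zero window component. We may thus write the periodic solutions as

$$
x=2r\cos\Omega t+r^2\big(h_0+2\operatorname{Re}(he^{2i\Omega t})\big)+O(r^3),
$$

where the first Fourier coefficient is exactly $r$. At order $r^2$, the zeroth and second Fourier coefficients of $V$ are

$$
V_0=ah_0+2\omega\sin\omega-2av_2,\qquad V_2=(s+a)\big((1+\zeta)h-\nu\big),
$$

with $\nu=\zeta(e_1+E)+(1-\zeta)v_2$. The corresponding harmonics of (14) read

$$
bV_0+Kh_0+2b(a\cos\omega-\omega\sin\omega)=0,\qquad Q(2s)V_2+KE^2h+b(s+a)E=0 .
$$

Hence

$$
h_0=\frac{2\epsilon(v_2-\cos\omega)}{1+\epsilon},\qquad h=\frac{P\nu+(s+a)/c}{P(1+\zeta)-E}.
$$

The last denominator is non-zero because $\Delta(2s)\ne0$.

The first harmonic of (14), divided by $r$, is

$$
\Delta(i\Omega;\rho)+r^2(s+a)Q(s)N+o(r^2)=0,
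$$

where

$$
\begin{aligned}
N={}&-h_0\big[\zeta(e_1+1)+2(1-\zeta)v_2\big]-h\big[\zeta(e_1+2\bar E-E^2)+2(1-\zeta)v_2\big]\\
&+\zeta(e_2+e_1\bar E+2-E^2)+3(1-\zeta)v_3\\
&-\frac1c\big[V_0+(a+s)\bar Eh_0+V_2\bar E^2+(a-s)Eh\big].
\end{aligned}\tag{15}
$$

The three lines come from the quadratic terms of $V$, its cubic terms, and the product $bVx_1$, respectively. Expanding $\Delta$, dividing by $\Delta'(s)$ and taking real parts gives

$$
\rho_2\operatorname{Re}\lambda'(\rho_c)=\operatorname{Re}(sN/D).
$$

Therefore $\rho_2$ has the sign of

$$
\ell:=-\frac2\delta\operatorname{Im}\frac ND.\tag{16}
$$

### B. Proof of Theorem 2

We have $\rho_0/\beta=\epsilon^2/(1+a)<1/4$. By Theorem 1, the slope $\rho_0$ is stable, while $\beta/4$ is unstable for small $\gamma$. So $\rho_c(\gamma)$ exists. Since $T\omega^2\le a+b$ is bounded, $\omega\to0$ as $\gamma\to0$.

Keep $a$ and $\epsilon$ fixed, and put $A=1/a$. Up to $O(\omega^2)$, the formulas above give

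$$
\zeta=As,\qquad b=\frac{\epsilon}{1+A},\qquad G=(1+A)\big(1+(1+A)s\big),
$$

$$
P=4+3\epsilon+(2+3\epsilon)(1+A)s,\qquad D=2(1+\epsilon)\big(1+(1+A)s\big).
$$

To the same order, $h_0+h=H_0+H_1s$, where

$$
H_0=\frac{(4+9\epsilon)\mu}{6(1+\epsilon)}-3\epsilon,\qquad
H_1=\frac{\epsilon-\mu+A\big[(1+\epsilon)(8+3\epsilon)-(5+3\epsilon)\mu\big]}{3(1+\epsilon)} .
$$

Substitution in (15) gives $N=N_0+N_1s+O(\omega^2)$, with

$$
\begin{aligned}
N_0&=-\mu H_0+3v_3+3\epsilon v_2,\\
N_1&=-\mu H_1-\big(\epsilon+2A(1-v_2)\big)H_0+2\epsilon v_2+A(1+e_1+e_2-3v_3+2\epsilon-\epsilon^2).
\end{aligned}
$$

Since $\delta\sim A\omega$,

$$
\lim_{\gamma\to0}\ell=-\frac{a\big(N_1-(1+A)N_0\big)}{1+\epsilon}=-\frac{ad_0+2d_1}{2(1+\epsilon)^2},
$$

where

$$
d_0=\mu(1+2\epsilon)(m-2\epsilon)+2\epsilon^2(1+\epsilon),\qquad
d_1=(m-\epsilon)\big[(2+3\epsilon)\mu-3(1+\epsilon)^2\big].
$$

Now $\epsilon\le m/4\le1/2$ and $\mu>2$. Thus $d_0>0$, and the bracket in $d_1$ exceeds $1-3\epsilon^2>0$. The limit is negative, so the bifurcation is sub-critical. Its periodic solutions exist for slopes just below $\rho_c$, which excludes global asymptotic stability there. ∎

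### C. Proof of Theorem 3

*Step 1: the Hopf curve.* As $w^*\to\infty$,

$$
a=m\alpha(1-p^*)(w^*)^{k-1}\to0,\qquad 1/c=O(a),\qquad \epsilon=O(a^2).
$$

By (12), the slope $\beta/4$ is unstable for every $\gamma$, while $\rho_0$ is stable. Hence $\rho_c(\gamma)$ exists. By Theorem 1(iii), both $\rho_c$ and $\omega$ are smooth in $T\ge0$. Along this curve, $K=F(\omega)$, $b=K/c$ and

$$
T\omega^2=\frac K{R^2}\Big(\frac{R^2}c+a\cos\omega-\omega\sin\omega\Big).\tag{17}
$$

So $T$ is in turn a smooth function of $\omega$, and $\omega$ is a regular parameter on the curve.

In the rest of the proof, a bound $O(\cdot)$ applies to a quantity *and to its derivative with respect to $\ln\omega$*, uniformly along the curve.

By (9), $\omega\le3\pi/4$, so $\omega\sin\omega\ge\omega^2/4$. Since $T\ge0$, equation (17) gives $\omega^2=O(a)$. Then (6) and (17) yield

$$
K=R^2\big(1+O(a)\big),\qquad (1+T)\omega^2=a\big(1+O(a)\big).\tag{18}
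$$

This proves the formula for $\rho_c$ in (13).

*Step 2: a uniform expansion.* The factor $\delta$ in (16) is small at both ends of the curve, so errors in imaginary parts must be measured relative to it. Let $\mathcal B$ consist of the quantities $Z$ with

$$
\operatorname{Re}Z=O(1),\qquad (\operatorname{Im}Z)/\delta=O(1).
$$

We have $\delta\le1/2$ and $d\delta/d\ln\omega=(1-2\sigma)\delta$. Hence $\mathcal B$ is a ring closed under conjugation. It contains the reciprocal of each of its members that is bounded away from zero. Write $Z\equiv Z'$ if $Z-Z'\in a\mathcal B$.

The ring contains $\zeta$. It also contains $s$, because $\omega/\delta=R^2/a=O(1)$. From $\omega^2=O(a)$ and $s(1-\zeta)=a\zeta$ we get

$$
s^2\equiv0,\qquad s\zeta\equiv s\bar\zeta\equiv s,\qquad E^j\equiv1-js\quad(|j|\le2).
$$

Moreover $\epsilon\equiv h_0\equiv1/c\equiv0$, and

$$
bG=\frac{s+a}{cE}\equiv0,\qquad sG=-\bar\zeta\bar E\,\frac{R^2}K\equiv-\bar\zeta-s.
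$$

It follows that

$$
P\equiv4-2\bar\zeta-2s,\qquad \nu\equiv2\zeta+\tfrac\mu2(1-\zeta)-s,\qquad D\equiv D_*:=2+\zeta-\bar\zeta .
$$

The numerator and denominator of $h$ are therefore congruent to $U-6s$ and $W-3s$, where

$$
U=(4-2\bar\zeta)\big(2\zeta+\tfrac\mu2(1-\zeta)\big),\qquad W=(4-2\bar\zeta)(1+\zeta)-1 .
$$

Since $|\zeta|\le1$ and $\operatorname{Re}\zeta\ge0$, we have $|W|\ge1$. Also $|D_*|\ge2$, so both are invertible in $\mathcal B$. Using $sU\equiv4s$ and $sW\equiv3s$, we find $h\equiv U/W-2s/3$. Formula (15) now gives

$$
N\equiv-h\big[2\zeta+\mu(1-\zeta)+4s\big]+3\zeta+\tfrac12\mu(\mu+1)(1-\zeta)+3s\equiv N_*-s,
$$

where

$$
N_*=-\frac UW\big[2\zeta+\mu(1-\zeta)\big]+3\zeta+\tfrac12\mu(\mu+1)(1-\zeta).
$$

As $2s/D_*\equiv s$, we conclude that

$$
\ell=\frac{R^2}a-\frac1\delta\operatorname{Im}\frac{2N_*}{D_*}+O(a).\tag{19}
$$

*Step 3: the leading term.* Put $z=s/a$ and $\xi=-z^2$. Then

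$$
\zeta=\frac z{z+1},\qquad \bar\zeta=\frac z{z-1},\qquad \delta=\frac{\sqrt\xi}{1+\xi},\qquad \frac UW=\frac{(z-2)(4z+\mu)}{3(z^2-2z-1)} .
$$

With $\kappa=\mu(3-\mu)/2$, substitution gives

$$
\frac{2N_*}{D_*}=\frac{(z-1)\,S(z)}{3(z^2-2z-1)(z^2-z-1)},\qquad S(z)=z^3-(3\kappa+2)z^2+(8\kappa-3\mu-9)z-\kappa .
$$

Multiply the numerator and denominator by $(z^2+2z-1)(z^2+z-1)$. The denominator becomes $3(\xi^2+6\xi+1)(\xi^2+3\xi+1)$. The numerator becomes

$$
(z^5+2z^4-3z^3-3z^2+4z-1)\,S(z),
$$

whose odd part is

$$
3z\big[\kappa\xi^3+(8\kappa-2\mu-5)\xi^2+(11\kappa-3\mu-6)\xi+3+\mu-4\kappa\big]=3z\,\Pi(\xi).
$$

Thus $\operatorname{Im}(2N_*/D_*)=\delta\,\Phi(\xi)$.

By (18), $R^2/a=y+O(a)$ and $\xi=(y/a)(1+O(a))$. The function $\Phi$ and its first two derivatives with respect to $\ln\xi$ are bounded. So (19) gives the formula for $\ell$ in (13). Since $d\ln y/d\ln\omega=2+O(a)$, that formula also holds after one differentiation with respect to $\ln y$.

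*Step 4: counting the zeros.* Let $0<k<1$, so that $\Phi(\infty)=\kappa\in(0,1)$. Fix $M>\xi_2$ with $\Phi\ge\kappa/2$ on $[M,\infty)$. For small $a$, we split $0<y\le1$ into three ranges.

1. For $y\le Ma$, we have $\ell=-\Phi(y/a)+O(a)$. This has exactly two zeros, both simple, at $y/a=\xi_j+O(a)$.
2. For $Ma\le y\le\kappa/4$, we have $\ell\le-\kappa/4+O(a)<0$.
3. For $y\ge\kappa/4$, we have $\ell=y-\kappa+O(a)$. This has exactly one zero, which is simple, at $y=\kappa+O(a)$.

The signs are $-,+,-,+$ in order of increasing $y$. The identities

$$
\gamma C\tau=\frac y{1-y},\qquad \frac a{C\tau}=\frac{m\beta p^*}{1-p^*}
$$

convert the locations of the zeros into those stated in (i).

Now let $k=0$. For $y\le a$, the argument for the first range gives exactly one zero, which is simple, at $y/a=\xi_1+O(a)$. On $[1,\infty)$ we have $-\Phi(\xi)\ge c_0/\xi$ for some constant $c_0>0$. Hence, for $y\ge a$ and small $a$,

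$$
\ell\ge y+\frac{c_0a}y-O(a)\ge2\sqrt{c_0a}-O(a)>0 .
$$

This proves (ii). ∎
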